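# Optimal Convergence Exponents for Federated Learning in Unreliable Wireless Networks: A Label-Balancing Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over wireless links is slowed by failed uploads and by heterogeneous data. Wang et al. split the heterogeneity into feature shift and label skew. They bounded the mean squared gradient norm of FedAvg by a term of order $(TK)^{-1/4}$ plus an error floor, where $T$ counts gradient steps and $K$ counts uplink slots. This paper determines the optimal convergence exponents in that model and shows that label skew is the cheaper kind of heterogeneity. A closed-form feedback rule changes only the client selection. When every client is reachable, it leaves no floor, a feature term of order $R^{-1/2}$, and a label term of order $R^{-2/3}$ after $R$ iterations, up to logarithms. No selection rule has better exponents, and fixed selection probabilities cannot beat $R^{-1/2}$. If the aggregation may also change, the optimal exponents become $2/3$ and $4/5$. These are attained without knowing the failure probabilities and are matched by a lower bound for all randomized algorithms.

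## 1 Introduction

FL trains a shared model on data that stay with mobile clients. At the wireless edge, only a few clients can upload at a time, and some uploads are lost. Because clients hold different data, the updates that arrive misrepresent the global objective.

Wang, Ji, Zhou, Xiao, and Chang [1] analyzed this effect by separating differences within a class from differences in class proportions. Their main theorem charges the two at the same rate and adds a floor. Their method, FedCote, chooses selection probabilities that restore the class proportions in expectation. The server, however, can also see which label distributions actually arrived and correct the imbalance. We determine how much such corrections can gain.

### 1.1 Related work

Participation bias can be removed by reweighting [2], [3] or by adjusting the sampling probabilities [4]. For non-convex costs, independent sampling gives the rate $R^{-1/2}$. Fed-CBS [5] selects class-balanced groups. FedAuto [6], a sequel to [1], balances classes in the aggregation with the help of server data.

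Faster rates are known for regular participation [7], shuffling [8], and gradient-based ordering [9]. These rely on passes over all $N$ clients.

Recursive variance reduction [10]–[12] gives the rate $R^{-2/3}$ with no dependence on $N$, also in FL [13]. That exponent is optimal for unstructured heterogeneity [14]. The corresponding finite-sum lower bound was recently proved under individual smoothness [15]. These results do not use class structure. ClusterFedVARP [16] uses disjoint clusters of similar clients, but not mixtures of classes.

We borrow several tools. Our feedback is modeled on the self-balancing walk of Alweiss, Liu, and Sawhney [17], and its analysis uses the windows of Koloskova et al. [8]. Our weights come from Bansal's sub-isotropic rounding [18], a relative of balanced survey sampling [19]. Truncating a spectrum to reduce sampling error is familiar from kernel quadrature [20]. The lower bounds build on quadratic examples for data orderings [21] and on hidden chains [14], [15], [22].

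### 1.2 Contributions

1. **A stronger theorem for FedAvg.** We keep the local updates and the aggregation of [1]. At the learning rate of [1], the label term improves from $(TK)^{-1/4}$ to $(TK)^{-1/2}$, up to logarithms. With a tuned rate it becomes $R^{-2/3}$ (Theorem 1).
2. **Limits of client selection.** The resulting exponents are optimal among all selection rules, and fixed probabilities cannot attain the label exponent (Theorem 2).
3. **An optimal algorithm.** Changing the aggregation as well lowers the label term to $R^{-4/5}$ (Theorem 3). This beats the exponent of generic variance reduction.
4. **A matching lower bound.** The worst-case round complexity is determined up to a constant factor and an additive $\log K$, for any number of local steps (Theorem 4).

**Table 1.** Decay of the mean squared gradient norm, allowing no polynomial dependence on the numbers of clients and classes. The bold entries are new.

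| Scheme | Feature term | Label term |
|---|---|---|
| Bound of [1], excluding its floor | $(TK)^{-1/4}$ | $(TK)^{-1/4}$ |
| FedAvg, best fixed probabilities | $R^{-1/2}$ | $R^{-1/2}$ |
| FedAvg, best selection rule | $R^{-1/2}$ | $\boldsymbol{R^{-2/3}}$ |
| Generic variance reduction [11]–[13] | $R^{-2/3}$ | $R^{-2/3}$ |
| Best algorithm | $R^{-2/3}$ | $\boldsymbol{R^{-4/5}}$ |

**Synopsis:** Section 2 describes the model. Section 3 treats client selection alone, and Section 4 treats selection together with aggregation. Section 5 concludes, and the appendices contain the proofs. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 2 FL over Unreliable Uplinks

### 2.1 FL Algorithm

A server and $N$ clients minimize $F=\sum_ip_iF_i$, where $p_i>0$ and $\sum_ip_i=1$. In iteration $r$, FedAvg (**Algorithm 1**) performs four steps.

1. **Client selection:** Each of $K$ uplink slots is assigned to a client. Repetitions are allowed.
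2. **Broadcasting:** The selected clients receive $\bar w_{r-1}$.
3. **Local updating:** Each takes $E$ full gradient steps of size $\gamma$ and uploads the result $w_i^{r,E}$.
4. **Aggregation:** The server sets $\bar w_r=\sum_ia_{r,i}w_i^{r,E}$. Here $a_{r,i}$ is the fraction of the $M_r$ received uploads that came from client $i$.

A *selection rule* is any way of carrying out Step 1 given the past. Performance is measured by
$$\mathcal E_R=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(\bar w_r)\|^2 .$$

### 2.2 Transmission Failure

A *round* is one use of the $K$ slots. As in [1], the downlink is reliable and slots succeed independently, even if they belong to the same client. Given the past, a slot of client $i$ succeeds with probability $\hat q_i\ge q_i$. The value $\hat q_i$ may change between rounds. The static model of [1] has $\hat q_i=q_i$.

If a round delivers nothing, the iteration is repeated. In [1] the same clients retransmit, whereas we also allow the selection to be redrawn.

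## 3 How Far Can Client Selection Go?

### 3.1 Two Sources of Heterogeneity

There are $C$ classes, and $F_i=\sum_c\alpha_{i,c}F_{i,c}$, where $\alpha_i$ is the label distribution of client $i$. Put $\alpha_{g,c}=\sum_ip_i\alpha_{i,c}>0$ and $F_{g,c}=\sum_ip_i\alpha_{i,c}F_{i,c}/\alpha_{g,c}$.

**Assumption 1.** $\|\nabla F_{i,c}-\nabla F_{g,c}\|\le V_{i,c}$ everywhere.

**Assumption 2.** $\sum_c\alpha_{g,c}\|\nabla F_{g,c}-\nabla F\|^2\le G^2$ everywhere.

**Assumption 3.** $F(\bar w_0)-\inf F\le\Delta$.

**Assumption 4.** Each $\nabla F_i$ is $L$-Lipschitz.

**Remark 1.** These assumptions follow from those used in the proof in [1]. That paper prints its second assumption as $\|\nabla F\|\le G$, but its proof uses $\sum_c\alpha_{g,c}\|\nabla F_{g,c}\|^2\le G^2$, which implies ours.

The printed form would not suffice. Take two reliable single-class clients with $\frac12(F_1+F_2)=\sin w$ and $0.6F_1+0.4F_2=-\cos w$. Sampling with probabilities $(0.6,0.4)$ and $E=1$ is SGD on $-\cos w$, so $\mathcal E_R\to1$. The stated floor with $G=1$ is below $0.61$.

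Fix a probability vector $\beta$ supported on clients with $q_i>0$. The main case is $\beta=p$; other choices cover unreachable clients. Let $F_\beta=\sum_i\beta_iF_i$ and $\bar\alpha=\sum_i\beta_i\alpha_i$. With $i$ ranging over the support of $\beta$, define
$$x_i=\Big(\frac{\alpha_{i,c}-\bar\alpha_c}{\sqrt{\alpha_{g,c}}}\Big)_{c\le C},\qquad \Lambda=\sum_i\beta_ix_ix_i^\top,\qquad \chi^2=\operatorname{tr}\Lambda,\qquad \chi_{\max}=\max_i\|x_i\|,$$
$$V^2=\sum_{i,c}\beta_i\alpha_{i,c}V_{i,c}^2,\qquad K_\beta=\frac{K}{\sum_i\beta_i/q_i},\qquad \bar K=\max\{1,K_\beta\}.$$

The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Lambda$ form the *label spectrum*. Since $x_i\perp(\sqrt{\alpha_{g,c}})_c$, we have $\lambda_C=0$, and we set $\lambda_j=0$ for $j>C$.

Write $\chi^2_{u\|v}=\sum_j(u_j-v_j)^2/v_j$. For $\beta=p$, the numbers $\chi^2$ and $\chi_{\max}^2$ are the mean and the maximum of the divergences $\chi^2_{\alpha_i\|\alpha_g}$ of [1]. In that case Jensen's inequality also gives $\lambda_1\le1$.

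**Proposition 1.** At every point there are a matrix $H$ and vectors $\zeta_i$ such that
$$\nabla F_i-\nabla F_\beta=Hx_i+\zeta_i,\qquad \|H\|_F\le G,\qquad \sum_i\beta_i\|\zeta_i\|^2\le V^2. \tag{1}$$
Moreover,
$$\|\nabla F_\beta-\nabla F\|\le B:=\big(\chi^2_{\bar\alpha\|\alpha_g}G^2\big)^{1/2}+\Big(\chi^2_{\beta\|p}\sum_{i=1}^N\sum_cp_i\alpha_{i,c}V_{i,c}^2\Big)^{1/2}.$$

*Proof:* See Appendix A. The bias estimate is essentially that of [1]. ∎

Theorem 1 of [1] takes $T=RE$, $\gamma=\sqrt{K/T}/(6L)$, and $E\le T^{1/4}K^{-3/4}$. With $\beta=\mathbb Ea_r$ and $\Delta=F(\bar w_0)-\inf F$, its upper bound on $\mathcal E_R$ is no smaller than
$$\frac{414}{55}B^2+\frac{L\Delta}{(TK)^{1/2}}+\frac{V^2+G^2\chi^2}{(TK)^{1/4}}. \tag{2}$$

### 3.2 Selection by Label Feedback

Like FedCote, the rule uses the label distributions and the current success probabilities. Set
$$\tau=\Big\lfloor\frac1{20\gamma LE}\Big\rfloor,\qquad \ell=\ln(3NK^2R^5),\qquad \frac1\kappa=\lambda_1+\frac{8\ell\chi_{\max}^2}{m},$$
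where $m=K_\beta/4$ if $K_\beta\ge16\ell$ and $m=1$ otherwise.

Divide the iterations into windows of length $\tau$. The server keeps a label imbalance $z\in\mathbb R^C$ and resets it to zero at the start of each window. It draws the slots independently with probabilities $s_i$ and updates $z$ after aggregation:
$$\pi_i=\beta_i\big(1-\kappa\langle z,x_i\rangle\big),\qquad s_i\propto\frac{\pi_i}{\hat q_i},\qquad z\leftarrow z+\sum_ia_{r,i}x_i. \tag{3}$$

If $\kappa\max_i|\langle z,x_i\rangle|>1$, an *overflow* occurs, and the server uses $\pi=\beta$ for the rest of the window. It also uses $\pi=\beta$ if all $x_i$ vanish. Slots are redrawn after an empty round. The rule costs $O(NC)$ operations per iteration, and an iteration takes $O(1+1/K_\beta)$ rounds in expectation.

### 3.3 Convergence Rate

**Theorem 1.** Let Assumptions 1–4 hold and let $1\le\tau\le R/4$. Put $D^2=\lambda_1/\bar K+\ell^2\chi_{\max}^2/\bar K^2$. Then Algorithm 1 with rule (3) satisfies
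$$\mathcal E_R\le3B^2+O\bigg(\frac{L\Delta\tau}{R}+\frac{V^2}{\bar K\tau}+G^2\min\Big\{\frac{\lambda_1}{\bar K\tau},\frac{D^2}{\tau^2}\Big\}+\mathbf 1_{E>1}\frac{V^2+\lambda_1G^2}{\tau^2}\bigg). \tag{4}$$

*Proof:* See Appendix B. ∎

The theorem improves (2) in three ways.

- First, the floor is smaller for every $\beta$. If all $q_i>0$, we may take $\beta=p$, and then $B=0$.
- Second, take the parameters of [1] with $TK\ge124$. Then $\tau=\Omega((TK)^{1/4})$ and $\tau/R=O((TK)^{-1/2})$. Since $\lambda_1\le\chi^2$, the transient in (4) is at most a constant times that in (2). Its label part is $O(G^2(\lambda_1+D^2)(TK)^{-1/2})$.
- Third, the leading feature term is divided by $\bar K$, the effective number of received uploads.

**Corollary 1.** Let $E=1$, and choose $\gamma$ so that $\tau=1+\lfloor V\sqrt{R/(\bar KL\Delta)}+(G^2D^2R/(L\Delta))^{1/3}\rfloor$. Once $R\ge4\tau$,
$$\mathcal E_R\le3B^2+O\bigg(\frac{L\Delta}{R}+V\sqrt{\frac{L\Delta}{\bar KR}}+\Big(\frac{L\Delta GD}{R}\Big)^{2/3}\bigg). \tag{5}$$

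For the lower bounds, let $\mathcal N(n,\lambda)$ be a network of $n\ge2$ equally weighted clients. Each holds a private class in proportion $\lambda\in[0,1]$ and a common class in proportion $1-\lambda$. Empty classes are dropped. For $\beta=p$, the matrix $\Lambda$ equals $\lambda(I-\mathbf 1\mathbf 1^\top/n)$ on the private classes and vanishes elsewhere. Hence
$$\lambda_1=\dots=\lambda_{n-1}=\lambda,\qquad \chi^2=\chi_{\max}^2=\lambda(n-1).$$

**Theorem 2.** Let every success probability equal $q\le1/2$, with $\bar K=Kq\ge1$. For all sufficiently large $R$, every $E$, and every $\gamma\in(0,1/L]$, there are costs satisfying Assumptions 1–4 for which Algorithm 1 obeys the following bounds.

1. On $\mathcal N(n,\lambda)$ with $V=0$, every selection rule has $\mathcal E_R=\Omega\big((L\Delta GD_0/R)^{2/3}\big)$, where $D_0^2=\lambda_1/\bar K+\chi_{\max}^2/\bar K^2$.
2. On $\mathcal N(n,0)$ with $n\ge2\bar KR$, every selection rule has $\mathcal E_R=\Omega\big(V\sqrt{L\Delta/(\bar KR)}\big)$.
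3. On $\mathcal N(n,\lambda)$ with $V=0$, all fixed selection probabilities have $\mathcal E_R=\Omega\big(G\sqrt{\lambda_1L\Delta/(\bar KR)}\big)$.

*Proof:* See Appendix C. ∎

Thus both heterogeneity terms in (5) are worst-case optimal up to the logarithm in $D$, even among rules that know the costs. Part 3 shows that no sharper analysis of static FedCote could give (5).

## 4 Joint Optimization of Selection and Aggregation

We now let the server weight the uploads freely, a direction suggested in the conclusion of [1].

### 4.1 Label-Balanced Weights

**Lemma 1.** Let $k\ge0$ and $n\ge1$ be integers. From $\beta$ and the label distributions alone, one can draw a probability vector $\omega$ with support $S\subseteq\operatorname{supp}\beta$ that has two properties. For every fixed $w$,
$$\mathbb E\Big\|\sum_i\omega_i\nabla F_i(w)-\nabla F_\beta(w)\Big\|^2\le\frac{4(V^2+\lambda_{k+1}G^2)}{n}. \tag{6}$$
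For all costs $c_i\ge0$,
$$\mathbb E\sum_{i\in S}c_i\le n\sum_i\beta_ic_i+3k\max_{i\in\operatorname{supp}\beta}c_i. \tag{7}$$

*Proof:* See Appendix D. ∎

So each label direction can be canceled exactly for at most three extra uploads. Let $\rho=K_\beta/(K\min_{i\in\operatorname{supp}\beta}q_i)\ge1$ measure the disparity of the links. For a target accuracy $\varepsilon$, define
$$n_\varepsilon=\min\Big\{\rho N,\ \min_{k\ge0}\Big[1+\rho k+\frac{V^2+\lambda_{k+1}G^2}{\varepsilon^2}\Big]\Big\}. \tag{8}$$
If $n_\varepsilon=\rho N$, use $\omega=\beta$. Otherwise use Lemma 1 with the minimizing $k$ and $n=\lceil128n_\varepsilon\rceil$.

### 4.2 Proposed Algorithm

The algorithm uses the recursive estimator of [10], [11], with two changes. It refreshes with the weights $\omega$, and between refreshes it does not wait for the last few uploads.

The server keeps a queue $Q$ of requests, each asking one client for one vector. To *serve* $Q$ for a round, it picks $h=\min\{K,|Q|\}$ requests and gives each $\lfloor K/h\rfloor$ slots. An answered request is removed, and its vector is added to an accumulator $v$.

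**Algorithm 2.** Set $b=\lceil\sqrt{n_\varepsilon}\rceil$, $\delta=\varepsilon/(25L)$, $T_\varepsilon=\lceil64L\Delta/\varepsilon^2\rceil$, and $w_0=\bar w_0$. For $t=0,\dots,T_\varepsilon-1$:

1. **Refresh, if $b$ divides $t$.** Empty $Q$, set $v=0$, and draw a fresh $\omega$. Request $\omega_i\nabla F_i(w_t)$ from each $i\in S$. Serve until $Q$ is empty.
2. **Correct, otherwise.** Draw $m_t=b\lceil\|w_t-w_{t-1}\|/\delta\rceil$ clients independently from $\beta$. Request $(\nabla F_i(w_t)-\nabla F_i(w_{t-1}))/m_t$ from each. Serve until $|Q|<b$.
3. **Update.** Set $v_t=v$ and $w_{t+1}=w_t-v_t/(4L)$.

Output $\hat w$ uniformly from $w_0,\dots,w_{T_\varepsilon-1}$.

The algorithm never uses individual success probabilities. An upper bound on $\rho$ can replace $\rho$ throughout.

### 4.3 Optimal Round Complexity

Put
$$\mathcal R_\varepsilon=\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sqrt{n_\varepsilon}}{K_\beta}\Big)+\frac{n_\varepsilon}{K_\beta}. \tag{9}$$

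**Theorem 3.** Let Assumptions 1–4 hold, and let $\varepsilon>0$ satisfy $2B^2\le\varepsilon^2\le L\Delta$. Algorithm 2 achieves $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$ in $O(\mathcal R_\varepsilon+\log K)$ expected rounds.

If all $q_i\ge q$, the algorithm may instead be run with $\rho=1$, using no channel information. The same conclusion then holds with $Kq$ in place of $K_\beta$.

*Proof:* See Appendix E. ∎

For the converse, we allow any randomized protocol in any dimension. In each round the server may broadcast all it knows and then assign the slots. Each client may make up to $E$ adaptive queries to the values and gradients of its class costs $F_{i,c}$, where $E$ is any finite number. A successful slot delivers everything its client knows.

**Theorem 4.** There is a universal $c>0$ with the following property. Fix $N,C,K,V,G,L,\Delta$, a probability $q\in(0,1]$, and numbers $1\ge\lambda_1\ge\lambda_2\ge\cdots$ with $\lambda_j=0$ for $j\ge C$. Define (8) and (9) with $\rho=1$ and $K_\beta=Kq$. Suppose $\varepsilon^2\le cL\Delta$ and $n_\varepsilon\ge1/c$.

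Then there is a network with at most $N$ clients, at most $C$ classes, success probability $q$, and label spectrum bounded termwise by $(\lambda_j)$ for $\beta=p$. On it, any protocol that guarantees $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$ under Assumptions 1–4 with $V_{i,c}=V$ needs $c\mathcal R_\varepsilon$ expected rounds in the worst case.

*Proof:* See Appendix F. ∎

**Corollary 2.** Over networks with $q_i\ge q$ and arbitrary $N$ and $C$, as $\varepsilon\to0$ with the other parameters fixed, the optimal number of rounds is
$$\Theta\Big(\frac{L\Delta V}{Kq\,\varepsilon^3}\Big)\ \text{ under feature shift},\qquad \Theta\Big(\frac{L\Delta\sqrt{G\chi}}{Kq\,\varepsilon^{5/2}}\Big)\ \text{ under label skew alone}.$$

*Proof:* Use $\lambda_{k+1}\le\chi^2/(k+1)$ and $k=\lfloor G\chi/\varepsilon\rfloor$ in (8). This gives $n_\varepsilon\le1+V^2/\varepsilon^2+2G\chi/\varepsilon$, and Theorem 3 gives the upper bounds.

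For the first lower bound, take $N\ge V^2/\varepsilon^2$ in Theorem 4. For the second, take $j=\lceil G\chi/\varepsilon\rceil$, $N=C=j+1$, and $\lambda_1=\dots=\lambda_j=\chi^2/j$. Then $n_\varepsilon=\Omega(G\chi/\varepsilon)$. ∎

Solving for $\varepsilon^2$ gives the last row of Table 1.

**Remark 2.** Restricting (8) to $k=0$ gives the usual variance-reduction bound. Taking $k=C-1$ gives $n_\varepsilon\le\rho C+V^2/\varepsilon^2$, which involves neither $N$ nor $G$. With $V=0$ and fixed $C$, the error therefore decays as $1/R$, with $\sqrt C$ in place of the factor $\sqrt N$ of [11], [12].

## 5 Conclusion

Label skew can dominate the bias of FedAvg, as [1] observed, but it is cheaper to correct than feature shift because the server knows its structure. Its optimal exponent is $2/3$ under client selection alone and $4/5$ for general algorithms. The corresponding exponents for feature shift are $1/2$ and $2/3$.

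The results are theoretical and use full local gradients, as does the analysis in [1]. The lower bounds are worst-case statements under Assumptions 1–4 with equal links. We do not claim that the dependence on $\rho$, or the floor left by unreachable clients, is optimal. Requiring each class cost to be $L$-smooth might also allow a label exponent above $4/5$.

## Appendix A: Proof of Proposition 1

Let $H$ have columns $\sqrt{\alpha_{g,c}}(\nabla F_{g,c}-\nabla F)$, so that $\|H\|_F\le G$. Put $\zeta_i^0=\sum_c\alpha_{i,c}(\nabla F_{i,c}-\nabla F_{g,c})$. Jensen's inequality gives $\|\zeta_i^0\|^2\le\sum_c\alpha_{i,c}V_{i,c}^2$.

We have $\nabla F_i=\sum_c\alpha_{i,c}\nabla F_{g,c}+\zeta_i^0$ and $\sum_c(\alpha_{i,c}-\bar\alpha_c)=0$. Hence (1) holds with $\zeta_i=\zeta_i^0-\sum_j\beta_j\zeta_j^0$, since centering does not increase the second moment. Similarly,
$$\nabla F_\beta-\nabla F=\sum_c(\bar\alpha_c-\alpha_{g,c})(\nabla F_{g,c}-\nabla F)+\sum_{i=1}^N(\beta_i-p_i)\zeta_i^0 .$$
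Applying Cauchy–Schwarz to each sum gives the bound $B$. ∎

## Appendix B: Proof of Theorem 1

Fix a window, condition on its past, and number its iterations $1,\dots,\tau$. Let $w$ be its initial model. Put $g_i=\nabla F_i(w)$, $g=\nabla F_\beta(w)$, and $\sigma^2=2(V^2+\lambda_1G^2)$. By (1), $\sum_i\beta_i\|g_i-g\|^2\le\sigma^2$.

### B.1 Accumulated selection error

**Lemma 2.** For $r\le\tau$, the vector $Z_r=\sum_{s\le r}\sum_ia_{s,i}(g_i-g)$ satisfies $\mathbb E\|Z_r\|^2\le\nu^2$, where
$$\nu^2=O\Big(\frac{\tau V^2+G^2\min\{\tau\lambda_1,1/\kappa\}}{\bar K}\Big).$$

*Proof.* **Step 1: One iteration.** Since $\sum_i\beta_ix_i=0$, the vector $\pi$ is a probability vector, and $\pi\le2\beta$. A slot delivers client $i$ with probability $\theta\pi_i$, where $\theta=(\sum_j\pi_j/\hat q_j)^{-1}\ge K_\beta/(2K)$. So, given the past and $M_r$, the senders are independent with law $\pi_r$.

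The count $M_r$ is a mixture of variables $M\sim\mathrm{Bin}(K,\theta)$ conditioned to be positive. We have
$$\mathbb E\frac{\mathbf 1_{M\ge1}}{M}\le\mathbb E\frac{2\cdot\mathbf 1_{M\ge1}}{M+1}=\frac{2\Pr(\mathrm{Bin}(K+1,\theta)\ge2)}{(K+1)\theta}\le\frac{2\Pr(M\ge1)}{K\theta}.$$
Thus $\mathbb E[1/M_r\mid\text{past}]\le4/\bar K$. The vectors $\xi_r=((a_{r,i}-\pi_{r,i})/\sqrt{\beta_i})_i$ are therefore martingale differences with conditional covariance at most $8I/\bar K$. If all $x_i$ vanish, the lemma follows at once, so assume they do not.

**Step 2: The linear recursion.** Let $X$ have rows $\sqrt{\beta_i}x_i^\top$, so that $X^\top X=\Lambda$. Put $y_{r,i}=\sum_{s\le r}(a_{s,i}-\beta_i)/\sqrt{\beta_i}$. Then $z_r=X^\top y_r$ and $Z_r=\Gamma y_r$, where
$$\Gamma y=\sum_iy_i\sqrt{\beta_i}(g_i-g)=HX^\top y+\sum_iy_i\sqrt{\beta_i}\zeta_i,\qquad\|\Gamma\|\le\sigma .$$

Define $\tilde y_0=0$, $\tilde y_r=(I-\kappa XX^\top)\tilde y_{r-1}+\xi_r$, and $\tilde z_r=X^\top\tilde y_r$. By (3), $y_r=\tilde y_r$ up to and including the first overflow. Since $\kappa\lambda_1\le1$, Step 1 gives
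$$\operatorname{Cov}\tilde y_r\preceq\frac{8\tau}{\bar K}I,\qquad \operatorname{Cov}\tilde z_r\preceq\frac8{\bar K}\sum_{j<r}\Lambda(I-\kappa\Lambda)^{2j}\preceq\frac8{\bar K}\min\{\tau\lambda_1,1/\kappa\}\,I .$$
Both vectors are centered. By (1), $\mathbb E\|\Gamma\tilde y_r\|^2$ obeys the claimed bound.

**Step 3: Overflow is rare.** Fix $r$ and a client $j$, and put $u_s=(I-\kappa\Lambda)^{r-s}x_j$. Then
$$\langle\tilde z_r,x_j\rangle=\sum_{s\le r}\langle u_s,X^\top\xi_s\rangle,\qquad \sum_su_s^\top\Lambda u_s\le\chi_{\max}^2/\kappa .$$

Let $Y_s=\langle u_s,X^\top\xi_s\rangle\mathbf 1_{M_s\ge m}$. Given the past and a value $M_s\ge m$, it is a sum of independent centered terms. Each is bounded by $2\chi_{\max}^2/m$, and their total variance is at most $2u_s^\top\Lambda u_s/m$.

Take $t=m/(4\chi_{\max}^2)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E[e^{\pm tY_s}\mid\text{past}]\le\exp(2t^2u_s^\top\Lambda u_s/m)$. Hence
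$$\Pr\Big(\Big|\sum_sY_s\Big|>\frac1\kappa\Big)\le2\exp\Big(-\frac{m}{8\kappa\chi_{\max}^2}\Big)\le2e^{-\ell}.$$
Also $\Pr(M_s<m)\le e^{-\ell}$. This is trivial for $m=1$, and otherwise follows from the Chernoff bound $e^{-K_\beta/16}$. An overflow therefore has probability at most $(2N+1)\tau e^{-\ell}\le\tau^{-4}K^{-2}$.

**Step 4: The cost of overflow.** After an overflow, $y_r-\tilde y_r$ changes by $\kappa X\tilde z_{r-1}$ per iteration. Always $\|\tilde z_r\|\le2\tau\chi_{\max}$, and $\kappa\sqrt{\lambda_1}\chi_{\max}\le\sqrt m\le\sqrt K$. Thus $\|y_r-\tilde y_r\|\le2\tau^2\sqrt K$.

By Step 3, $\mathbb E\|\Gamma(y_r-\tilde y_r)\|^2\le4\sigma^2/K$. This is within the claimed bound, because $\bar K\le K$ and $\lambda_1\le\min\{\tau\lambda_1,1/\kappa\}$. ∎

### B.2 Proof of the convergence rate

Put $h=\gamma E$ and $\iota=\mathbf 1_{E>1}$, so that $1/40\le Lh\tau\le1/20$. Within the window,
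$$\bar w_r-w=-h\Big(rg+Z_r+\sum_{s\le r}U_s\Big),\qquad U_s=\sum_i\frac{a_{s,i}}E\sum_{j=0}^{E-1}\big(\nabla F_i(w_i^{s,j})-g_i\big). \tag{10}$$
A local step satisfies $\|w_i^{s,j+1}-w\|\le(1+\gamma L)\|w_i^{s,j}-w\|+\gamma\|g_i\|$. Since $(1+\gamma L)^E<1.06$, for $j<E$ we obtain
$$\|w_i^{s,j}-w\|\le1.06\big(\|\bar w_{s-1}-w\|+\iota h\|g_i\|\big).$$

Write $|\cdot|_2$ for the conditional root-mean-square norm. Put
$$d=\max_r|\bar w_r-w|_2,\qquad U=\max_s|U_s|_2,\qquad e_*=\frac{\nu+\sqrt2\,\iota\sigma}{\tau}.$$
Using (10), the local bound, and $\mathbb Ea_{s,i}\le2\beta_i$, we get
$$Ld\le\frac{\|g\|+\nu/\tau+U}{20},\qquad U\le1.06\Big(Ld+\iota\frac{\|g\|+\sqrt2\sigma}{20\tau}\Big).$$
Thus $U\le0.053(2\|g\|+e_*+U)$, and consequently
$$U\le\|g\|/8+e_*,\qquad Ld\le\|g\|/16+e_*. \tag{11}$$

For every vector $v$, smoothness gives
$$F(w-\eta v)\le F(w)-\frac\eta2\|\nabla F(w)\|^2-\frac\eta2(1-\eta L)\|v\|^2+\frac\eta2\|v-\nabla F(w)\|^2. \tag{12}$$
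The whole window is such a step with $\eta=h\tau$. By (10), (11), and $\|g-\nabla F(w)\|\le B$,
$$|v-\nabla F(w)|_2\le\tfrac98B+\tfrac18\|\nabla F(w)\|+2e_*.$$

Continue the algorithm for $W=\lceil R/\tau\rceil$ complete windows. Let $A^2$ be the average of $\mathbb E\|\nabla F\|^2$ over their initial models. Summing (12) and using Minkowski's inequality gives
$$A\le\sqrt{80L\Delta\tau/R}+\tfrac98B+\tfrac18A+2e_*.$$
By (11), the root-mean-square gradient over all $W\tau$ iterations is at most
$$A+\frac{A+B}{16}+e_*\le\frac{10}7B+O\Big(\sqrt{L\Delta\tau/R}+e_*\Big).$$

Since $W\tau\le5R/4$ and $\frac54(\frac{10}7)^2<3$, we conclude that $\mathcal E_R\le3B^2+O(L\Delta\tau/R+e_*^2)$. Finally, $m\ge\bar K/(16\ell)$ implies $1/(\kappa\bar K)=O(D^2)$. Lemma 2 now gives (4). ∎

## Appendix C: Proof of Theorem 2

Put $u=\gamma LE$ and $\mu=\frac L2\min\{1,1/(uR)\}$. Let $e_i$ be the standard basis of $\mathbb R^n$ and $p=\mathbf 1/n$. On $\mathbb R^n\times\mathbb R$, define
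$$F_i(y,z)=\frac L2\|y\|^2-\sigma\langle e_i-p,y\rangle+\frac\mu2z^2,$$
and start at $y=0$, $z_0=\sqrt{2\Delta/\mu}$.

In Part 2, take $\sigma=V$. In Parts 1 and 3, we may assume $\lambda>0$. Take $\sigma^2=\lambda G^2$, give the common class the cost $F$, and give private class $i$ the cost $F+(F_i-F)/\lambda$. Assumptions 1–4 hold in each case.

**The slow coordinate.** For $r\le R$ we have $z_r=(1-\gamma\mu)^{Er}z_0\ge z_0/2$. This coordinate contributes at least $\mu\Delta/2$ to $\mathcal E_R$.

**The other coordinates.** Put $Y_r=Ly_r/\sigma$, so that their gradient is $\sigma Y_r$. Let $\theta_j=1-(1-\gamma L)^{Ej}\ge\frac12\min\{1,uj\}$. Unrolling the updates gives
$$Y_{r+j}-(1-\theta_j)Y_r=\theta_j(\bar a-p),$$
where $\bar a$ is a convex combination of $a_{r+1},\dots,a_{r+j}$ with deterministic coefficients. Suppose that $j\le R/2$ and that, for all $r$,
$$\mathbb E\|\bar a-p\|^2=\Omega\big(1/(j\bar K)\big). \tag{13}$$
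Summing $2\|Y_{r+j}\|^2+2\|Y_r\|^2\ge\theta_j^2\|\bar a-p\|^2$ over $0\le r<R-j$ then yields
$$\mathcal E_R=\Omega\Big(L\Delta\min\Big\{1,\frac1{uR}\Big\}+\frac{\sigma^2}{j\bar K}\min\{1,uj\}^2\Big). \tag{14}$$

We verify (13) in three cases. In all of them, $\mathbb E[M_r\mid\text{past}]\le\bar K/(1-e^{-1})\le2\bar K$.

**(a) Any rule, $n\ge4j\bar K$.** If $\bar a$ has $s$ nonzero entries, then $\|\bar a-p\|^2\ge1/s-1/n$. Since $\mathbb Es\le2j\bar K$, Jensen's inequality gives (13).

**(b) Any rule, $j=1$.** Let $f_i$ be the fraction of slots assigned to client $i$. Given $f$ and $M_r=M$, the successful slots form a uniform $M$-subset. Put $\vartheta=(K-M)/(M(K-1))\le1$. Then
$$\mathbb E\big[\|a_r-p\|^2\mid f,M\big]=\|f\|^2-\frac1n+\vartheta(1-\|f\|^2)\ge\frac\vartheta2\ge\frac12\Big(\frac1M-\frac1K\Big).$$
By Jensen's inequality, the expectation is at least $(1-e^{-1}-q)/(2\bar K)\ge1/(16\bar K)$.

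**(c) Fixed probabilities, any $j$.** The $a_r$ are independent and identically distributed. Splitting into bias and variance gives $\mathbb E\|\bar a-p\|^2\ge\mathbb E\|a_1-p\|^2/j$, and (b) applies.

For Part 1, take $j=\max\{1,\lfloor n/(4\bar K)\rfloor\}$, so that $\sigma^2j/\bar K=\Omega(G^2D_0^2)$. For every $u$, the right side of (14) is at least a constant times
$$\min\big\{L\Delta,\ \sigma^2/(j\bar K),\ (L\Delta GD_0/R)^{2/3}\big\}.$$

For Parts 2 and 3, take $j=\lceil1/u\rceil$ and use (a) and (c), respectively. If $j>R/2$ and $R\ge4$, the slow coordinate already gives $\Omega(L\Delta)$. In all cases $\mathcal E_R$ is at least a constant times
$$\min\big\{L\Delta,\ \sigma^2/\bar K,\ \sigma\sqrt{L\Delta/(\bar KR)}\big\}.$$
For large $R$, the last entry of each minimum is the smallest. ∎

## Appendix D: Proof of Lemma 1

We give a self-contained second-moment version of the rounding in [18].

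**Step 1: A direction with weak correlations.** Let $W\subseteq\mathbb R^s$ be a subspace with $\dim W\ge s/2>0$. We claim that some $U\succeq0$ of trace one has range in $W$ and satisfies $U\preceq2\operatorname{diag}U$.

Otherwise, the minimax theorem gives $Z\succeq0$ with $y^\top Zy>2y^\top(\operatorname{diag}Z)y$ for all unit $y\in W$. After adding a small multiple of $I$ to $Z$, we may assume $P=\operatorname{diag}Z\succ0$. Then $P^{-1/2}ZP^{-1/2}$ is positive semidefinite, has trace $s$, and has at least $s/2$ eigenvalues above $2$. This is impossible.

**Step 2: The walk.** Let $\Pi$ project onto the top $\min\{k,C\}$ eigenvectors of $\Lambda$. Start at $\omega=\beta$, and let $A=\{i:n\omega_i\notin\mathbb Z\}$. While $|A|\ge2k+2$, apply Step 1 to
$$W=\Big\{y\in\mathbb R^A:\sum_iy_i=0,\ \sum_iy_i\Pi x_i=0\Big\}.$$

Write $U=\sum_jy^{(j)}y^{(j)\top}$ with nonzero $y^{(j)}\in W$. Let $t_j^\pm$ be the least $t>0$ at which $n(\omega\pm ty^{(j)})$ gains an integer coordinate. Choose $j$ with probability proportional to $1/(t_j^+t_j^-)$. Move by $t_j^+y^{(j)}$ with probability $t_j^-/(t_j^++t_j^-)$, and by $-t_j^-y^{(j)}$ otherwise.

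Given $j$, the move has mean zero and covariance $t_j^+t_j^-y^{(j)}y^{(j)\top}$. Its overall covariance is therefore a multiple of $U$. Each move shrinks $A$, so there are at most $N$ moves. Summing over this martingale gives $\mathbb E\omega=\beta$ and $\operatorname{Cov}\omega\preceq2\operatorname{diag}\operatorname{Cov}\omega$.

Coordinate $i$ stays in $[l_i,l_i+1/n]$, where $l_i=\lfloor n\beta_i\rfloor/n$. Thus $\operatorname{Var}\omega_i\le\mathbb E(\omega_i-l_i)^2\le\beta_i/n$, and
$$\operatorname{Cov}\omega\preceq\frac2n\operatorname{diag}\beta .$$

**Step 3: Error and cost.** The walk preserves $\sum_i\omega_i$ and $\sum_i\omega_i\Pi x_i$. By (1), the error in (6) equals $\sum_i(\omega_i-\beta_i)(H(I-\Pi)x_i+\zeta_i)$. Its second moment is at most
$$\frac2n\sum_i\beta_i\|H(I-\Pi)x_i+\zeta_i\|^2\le\frac4n(\lambda_{k+1}G^2+V^2).$$

At termination, $|A|\le2k+1$. Also $|A|\ne1$, because $\sum_in\omega_i$ is an integer. Hence $|A|\le3k$. Every other member of $S$ has $\omega_i\ge1/n$, which has probability at most $n\beta_i$. This proves (7). ∎

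## Appendix E: Proof of Theorem 3

Write $T=T_\varepsilon$ and $d_t=\|w_t-w_{t-1}\|=\|v_{t-1}\|/(4L)$. In both cases of (8), a refresh has mean squared error at most $\varepsilon^2/32$ and satisfies
$$\mathbb E|S|=O(n_\varepsilon),\qquad \mathbb E\sum_{i\in S}\frac1{Kq_i}=O\Big(\frac{n_\varepsilon}{K_\beta}\Big). \tag{15}$$

### E.1 Accuracy

Let $\tilde v_t$ be the sum of all vectors requested from the latest refresh through step $t$, whether received or not. A correction vector has norm at most $L\delta/b$, and fewer than $b$ are missing. Therefore $\|v_t-\tilde v_t\|\le L\delta$, whichever uploads failed.

Put $\xi_t=\tilde v_t-\nabla F_\beta(w_t)$. At a correction step, $\xi_t-\xi_{t-1}$ has conditional mean zero and second moment at most $L^2d_t^2/b$. Each such increment affects at most $b$ steps. Hence
$$\sum_{t<T}\mathbb E\|\xi_t\|^2\le\frac{T\varepsilon^2}{32}+\frac1{16}\sum_{t<T}\mathbb E\|v_t\|^2 .$$

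Since $B+L\delta\le3\varepsilon/4$, we have $\|v_t-\nabla F(w_t)\|^2\le\frac34\varepsilon^2+4\|\xi_t\|^2$. Summing (12) with $\eta=1/(4L)$ gives
$$\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2+\frac12\sum_{t<T}\mathbb E\|v_t\|^2\le8L\Delta+\frac78T\varepsilon^2\le T\varepsilon^2 .$$
This proves the accuracy claim. By Cauchy–Schwarz it also gives $\mathbb E\sum_td_t/\delta\le9T$, and so
$$\mathbb E\sum_tm_t\le10bT. \tag{16}$$

### E.2 Number of rounds

Consider a round that serves $h$ requests with $s=\lfloor K/h\rfloor\ge K/(2h)$ slots each. A request to client $i$ is answered with probability at least $1-(1-q_i)^s\ge sq_i/(1+sq_i)$. When it is answered, charge it
$$\frac1h+\frac2{Kq_i}\ \ge\ \frac1h\Big(1+\frac1{sq_i}\Big).$$
The conditional expected charge of every round is at least one. The expected number of rounds is therefore at most the expected total charge.

A request is charged at most once, and its charge is at most $3/(Kq_i)+\mathbf 1_{|Q|<K}/|Q|$. By (15) and (16), the first parts have expected sum
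$$O\Big(\frac{bT+(1+T/b)n_\varepsilon}{K_\beta}\Big).$$

During corrections $|Q|\ge b$, so the second parts contribute at most $10T$ in expectation. During a refresh they sum to at most
$$\sum_{j\le\min\{K,|S|\}}\frac1j\le\min\{1+\ln K,\ 2\sqrt{|S|}\}.$$
Use the first bound for the first refresh. There are at most $T/b$ later refreshes, and by the second bound they contribute $O(T)$. The total is $O(\mathcal R_\varepsilon+\log K)$.

For the last assertion, the $q_i$ are only lower bounds, so they may all be replaced by $q$. ∎

## Appendix F: Proof of Theorem 4

We first construct a chain in which every link needs uploads from half of $n$ clients. We then realize it by feature shift or by label skew.

### F.1 The hard functions

Fix $n\ge2$, $J\ge1$, and a large $d$. For $t=1,\dots,J$, draw independent uniformly random orthonormal frames $e_{t,1},\dots,e_{t,n}$ in $\mathbb R^d$. Put
$$g_t^{(i)}=\sqrt n\,e_{t,i},\qquad u_t=\frac1n\sum_ig_t^{(i)} .$$
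Each $u_t$ is a unit vector.

Fix a smooth nonincreasing function $\psi$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. Fix also a smooth $\varrho$ with $\varrho(s)=s$ on $[0,2]$, $\varrho=3$ on $[4,\infty)$, and $0\le\varrho'\le1$.

On $\mathbb R^d$, let $P(y)=\int_0^{\|y\|}\varrho$ and $\phi=\nabla P$. Then $\|\phi\|\le3$ and $\|\phi'\|\le1$. The second derivative of $\phi$ is bounded independently of $d$.

For $y=(y_1,\dots,y_J)$, put $\psi_0=1$, $\psi_t=\psi(\|y_t-u_t\|^2)$, and $\Sigma_t=\sum_{s\ge t}\psi_s$. For $g=(g_1,\dots,g_J)$, define
$$f(y)=\sum_{t=1}^J\Big[P(y_t)-\psi_{t-1}\big(3+\langle u_t,\phi(y_t)\rangle\big)\Big],$$
$$f[g](y)=f(y)-\sum_{t=1}^J\psi_{t-1}e^{-\Sigma_t}\langle g_t-u_t,\phi(y_t)\rangle .$$
The map $g\mapsto f[g]$ is affine, and $f[u]=f$.

**Lemma 3.** There is a universal $c_0\ge1$ such that the following hold.

1. $f(0)-\inf f\le6J$.
2. $\|\nabla^2f\|\le c_0$. The gradient and Hessian of $f[g]-f$ have norm at most $c_0\max_t\|g_t-u_t\|$.
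3. If $\|y_J-u_J\|>1/2$, then $\|\nabla f(y)\|\ge1/4$.
4. Let $f^{t^*}[g]$ be obtained from $f[g]$ by setting $\psi_t=0$ for all $t\ge t^*$. It depends only on $(u_t,g_t)_{t<t^*}$ and $g_{t^*}$. It agrees with $f[g]$ near any $y$ that has $\|y_t-u_t\|>1/2$ for all $t\ge t^*$.

*Proof.* For Part 1, $f(0)=-3$ and each summand of $f$ is at least $-6$.

For Part 2, let dots denote derivatives along a unit vector $(v_1,\dots,v_J)$, and set $v_0=0$. Each $\psi_t$ is nonnegative with bounded Hessian. Hence $|\dot\psi_t|=O(\sqrt{\psi_t}\|v_t\|)$ and $|\ddot\psi_t|=O(\|v_t\|^2)$. The $t$-th summand of $f$ thus has second derivative $O(\|v_{t-1}\|^2+\|v_t\|^2)$, which gives $\|\nabla^2f\|=O(1)$.

By Cauchy–Schwarz, $|\dot\Sigma_t|=O(\sqrt{\Sigma_t})$ and $|\ddot\Sigma_t|=O(1)$. So $e^{-\Sigma_t}$ and its first two derivatives are $O(e^{-\Sigma_t/2})$. The first two derivatives of $f[g]-f$ are therefore bounded by a constant times
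$$\max_t\|g_t-u_t\|\sum_t\big(\psi_{t-1}+\|v_{t-1}\|^2\big)e^{-\Sigma_t/2}.$$
The intervals $[\Sigma_t,\Sigma_t+\psi_{t-1}]$ have disjoint interiors and length at most one. Thus $\sum_t\psi_{t-1}e^{-\Sigma_t/2}\le\sqrt e\int_0^\infty e^{-s/2}ds$, and the displayed sum is $O(1)$.

For Part 3, take the first $t\ge1$ with $\psi_t<1$. Then $\psi_{t-1}=1$, $\|y_t-u_t\|>1/4$, and
$$\nabla_{y_t}f=\phi(y_t)-\phi'(y_t)u_t+\theta(y_t-u_t).$$
Here $\theta=-2\psi'(\|y_t-u_t\|^2)(3+\langle u_{t+1},\phi(y_{t+1})\rangle)\ge0$ for $t<J$, and $\theta=0$ for $t=J$. If $\|y_t\|\le2$, this block equals $(1+\theta)(y_t-u_t)$. Otherwise $\theta=0$ and its norm is at least $2-1$.

For Part 4, the terms with $t>t^*$ reduce to $P(y_t)$. For $t=t^*$ we have $\Sigma_t=0$, so $u_{t^*}$ cancels. ∎

All $f[g^{(i)}]$ are $L_0$-smooth with $L_0=2c_0\sqrt n$. We also use a *quadratic variant*, with $J=1$ and $f[g](y)=\frac12\|y\|^2-\langle g,y\rangle$. It satisfies Lemma 3 with $f^1[g]=f[g]$, and has $L_0=1$.

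### F.2 Realizing the functions on a network

Start at zero and rescale:
$$\mathcal F[g](w)=\frac{64\varepsilon^2L_0}{L}\,f[g]\Big(\frac{Lw}{8\varepsilon L_0}\Big),\qquad F_i=\mathcal F[g^{(i)}],\qquad F=\mathcal F[u].$$
Each $F_i$ is $L$-smooth, and gradients are multiplied by $8\varepsilon$. Assumption 3 holds if
$$J\le\frac{L\Delta}{384L_0\varepsilon^2}. \tag{17}$$

Put $c_1=128c_0^2$. Call $n\ge2$ *admissible* if $n\le N$ and $c_1n\varepsilon^2\le\max\{V^2,\lambda_nG^2\}$. An admissible $n$ can be realized in one of two ways.

- If $c_1n\varepsilon^2\le V^2$, use $\mathcal N(n,0)$. Since $\|g_t^{(i)}-u_t\|^2=n-1$, Lemma 3 gives Assumption 1. Assumption 2 is trivial.
- Otherwise use $\mathcal N(n,\lambda)$ with $\lambda=\lambda_n>0$. Then $n+1\le C$, and the spectrum is bounded as required. Give the common class the cost $\mathcal F[0]$, and private class $i$ the cost $\mathcal F[g^{(i)}/\lambda]$. By affinity, these mix to $F_i$.

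In the second case there is no feature shift. Since $\|g_t^{(i)}/\lambda-u_t\|^2\le n/\lambda^2$,
$$\sum_c\alpha_{g,c}\|\nabla F_{g,c}-\nabla F\|^2\le64c_0^2\varepsilon^2\Big(1+\frac n\lambda\Big)\le G^2 .$$

In both cases, every class cost of client $i$ has the form $\mathcal F[\theta g^{(i)}]$ for a fixed scalar $\theta$.

### F.3 Every link needs many uploads

**Lemma 4.** Put $R_0=\frac J8\max\{1,\lfloor n/2\rfloor/(Kq)\}$, and let $d$ be sufficiently large. If a protocol uses at most $R_0/8$ expected rounds for all frames, then $\mathbb E\|\nabla F(\hat w)\|^2\ge2\varepsilon^2$ for some frames.

*Proof.* We work in the unscaled variable $y$. Define an *ideal run* of at most $\lfloor R_0\rfloor$ rounds, with the same random seed and slot outcomes as the real run. It keeps an index $t^*$, initially $1$, and a set $S$, initially empty. Queries are answered with $f^{t^*}$ in place of $f$.

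After each round, add the successful senders to $S$. If $|S|\ge\lfloor n/2\rfloor$, increase $t^*$ by one and empty $S$. End the run if $t^*=J+1$.

Reaching $J+1$ takes at least $J$ rounds and at least $J\lfloor n/2\rfloor$ successful slots. Either $R_0<J$, or the expected number of successes is at most $J\lfloor n/2\rfloor/8$. So this event has probability at most $1/8$.

Now fix the seed and the slot outcomes. Apply Lemma 3(4) inductively over the rounds. The event that a given round starts in state $(t^*,S)$ is determined by the frames before $t^*$ and by the vectors $e_{t^*,j}$ with $j\in S$. On that event, these vectors also determine everything the server knows. The queries of client $i$ in that round depend additionally only on $e_{t^*,i}$.

Condition on all these vectors, and fix a query $y$ and an index $t\ge t^*$. At most $n/2$ vectors of frame $t$ have been fixed. Let $W$ be their orthogonal complement. The projection of $u_t$ onto $W$ is uniform on a sphere of radius at least $1/\sqrt2$, and $\dim W\ge d-n$.

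If $\|y_t-u_t\|\le1/2$, the projections of $y_t$ and $u_t$ onto $W$ have squared cosine at least $1/2$. The mean squared cosine is $1/\dim W$, so this has probability at most $2/(d-n)$. The same holds for the server's output.

There are at most $(nER_0+1)J$ pairs $(y,t)$. For large $d$, with probability at least $3/4$, none has $\|y_t-u_t\|\le1/2$. On that event the real and ideal runs coincide, by Lemma 3(4).

By Markov's inequality, the real run stops within $R_0$ rounds with probability at least $7/8$. Hence, with probability at least $1/2$, its output has $\|y_J-u_J\|>1/2$. Lemma 3(3) then gives $\|\nabla F(\hat w)\|\ge2\varepsilon$. Averaging over the frames proves the lemma. ∎

### F.4 Choice of parameters

Let $n=\lfloor n_\varepsilon/(3c_1)\rfloor$. For small $c$ we have $2\le n\le N$ and $n=\Omega(n_\varepsilon)$. If $n$ were not admissible, taking $k=n-1$ in (8) would give $n_\varepsilon<n+2c_1n\le n_\varepsilon$. So $n$ is admissible, and therefore so is $2$.

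Apply Lemma 4 to three instances, taking $J$ as large as (17) allows for the chains.

1. The chain with two clients needs $\Omega(L\Delta/\varepsilon^2)$ rounds.
2. The quadratic variant with $n$ clients needs $\Omega(n/(Kq))$ rounds.
3. The chain with $n$ clients needs $\Omega(\sqrt n\,L\Delta/(Kq\,\varepsilon^2))$ rounds, provided (17) allows $J\ge1$. If it does not, then $\sqrt n\,L\Delta/\varepsilon^2=O(n)$, and the second instance gives this bound.

The first two instances satisfy (17) because $\varepsilon^2\le cL\Delta$. The largest of the three bounds is $\Omega(\mathcal R_\varepsilon)$. ∎
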